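# The Limits of Nonlinear Pricing in Discrete Markets with Block Orders

Claude

*Autonomous unpublished manuscript*

## Abstract

Copositive duality gives a mixed-binary market a compact dual, which suggests that compact nonlinear prices could remove the uplift left by linear prices. We determine how far this is possible in the worst case. Firms hold portfolios of all-or-nothing blocks from a fixed catalog that includes single units and swaps. Each firm faces its own tariff on its net trade in $T$ goods, and uplift is the lost opportunity cost of the firms and the operator.

With only single units and swaps, linear prices suffice. If blocks have at most two units, explicit tariffs of polynomial size remove all uplift. If some block has three or more units, then for every linear space of tariffs of dimension at most $2^{\gamma T}$ there is a two-firm market in which convex hull pricing leaves uplift at least $\gamma T$, and no tariffs in the space reduce it at all. Here $T$ is large and $\gamma>0$ depends only on the catalog.

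In this last regime, tariffs computed by polynomial-size circuits remove the uplift in all markets with a fixed number of firms if and only if disjoint NP/poly sets can always be separated by polynomial-size circuits. Otherwise, and in particular if one-way functions exist, there are markets with uplift at least $\gamma T$ in which such tariffs cannot improve on convex hull pricing. Both negative results extend to unit commitment with availability windows.

## 1 Introduction

In a convex market, a dual solution does two jobs. It proves that the dispatch is efficient, and it gives a short list of prices at which every participant follows that dispatch voluntarily. With indivisibilities, linear prices generally fail. The search for a replacement goes back to Gomory and Baumol (1960), Wolsey (1981) and Scarf (1994).

Guo et al. (2021) apply the completely positive reformulation of Burer (2009) to unit commitment. They obtain a convex dual of polynomial dimension and derive quadratic payments from it. These payments are hard to find, but easy to announce and evaluate. Under additional assumptions they are rational for each generator, and for each company that owns several generators. The authors ask whether such prices can be projected to the original space, and how they relate to the theory of indivisible goods.

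Their construction raises a more basic question. Suppose that the operator has unlimited time to find prices and that firms can solve NP-hard problems. Is there then a compact tariff on traded quantities that does both jobs? If not, is there one that at least improves on linear prices?

We answer these questions for firms that own portfolios of block orders and can cover imbalances at a fixed price. Tariffs may be personalized and nonlinear, but they depend only on a firm's net trade. Uplift includes the operator's lost opportunity cost, so that zero uplift certifies efficiency. All lower bounds are worst-case statements. Our contributions are the following.

(1) For blocks of at most two units, we construct polynomial-size tariffs with zero uplift. Tariffs whose terms involve at most $k$ of the $T$ goods have worst-case uplift $\Theta(T/k)$ for $k\le T/14$, unless all blocks are single units or swaps (Theorems 1 and 2).

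(2) Once any block of three or more units is added to single units and swaps, no linear space of tariffs of subexponential dimension improves on convex hull pricing in every market with uplift $\Omega(T)$. This needs no complexity assumption. It covers quadratic prices and polynomials of degree up to a constant fraction of $T$ (Theorem 3).

(3) For the same catalogs, polynomial-size tariffs satisfy an all-or-nothing law. Either they remove all uplift in every market with a fixed number of firms, or there are markets with uplift $\Omega(T)$ in which they remove none. The first alternative is equivalent to the existence of polynomial-size Craig interpolants, and it fails if one-way functions exist (Theorem 4 and Corollary 1).

(4) The negative results in (2) and (3) hold for unit commitment with availability windows (Theorem 5). An exponential dimension bound also holds for portfolios built from single units, swaps and any one valuation that violates gross substitutes (Corollary 2).

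Section 2 discusses earlier work, and Section 3 sets up the model. Section 4 treats blocks of two units and Section 5 treats larger blocks. Sections 6 and 7 contain the applications.

## 2 Literature Review

Section 2.1 covers pricing schemes, Section 2.2 covers impossibility results, and Section 2.3 gives the sources of our methods.

### 2.1 Prices for Nonconvex Markets

Linear prices clear markets with unimodular structure (Danilov et al., 2001; Baldwin and Klemperer, 2019). In general, their failure is bounded independently of the number of participants (Starr, 1969). Convex hull pricing (CHP) selects linear prices with the least uplift (Gribik et al., 2007). Other schemes price commitment decisions (O'Neill et al., 2005) or optimize over parametric price functions (Azizan et al., 2020). Copositive pricing has recently been compared with CHP (Ghosh et al., 2026), and semidefinite relaxations have been proposed as a tractable alternative (Guo et al., 2026).

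Unrestricted personalized tariffs always support an efficient allocation (Bikhchandani and Ostroy, 2002). We use that notion of equilibrium, in which the operator also optimizes. Brandenburg et al. (2021) obtain quadratic equilibrium prices for graphical valuations under a weaker notion without this requirement.

### 2.2 Limits on Prices

Nisan and Segal (2006) prove that general valuations need exponentially many prices. Their communication argument uses valuations with exponentially long descriptions. It cannot apply to our firms, which can reveal their portfolios in a short message.

Roughgarden and Talgam-Cohen (2015) deduce nonexistence of equilibria from complexity assumptions when responding to prices is easier than finding an efficient allocation. That argument does not apply when firms, like a copositive solver, may solve NP-hard problems. Our bounds concern this remaining case, with short descriptions and unrestricted optimization.

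### 2.3 Interpolation

We view a tariff as a *Craig interpolant*, that is, a function of shared variables that separates two inconsistent systems of constraints. Mundici (1984) relates the size of interpolants to circuit complexity. Pudlák (1997) extracts interpolants from cutting-plane proofs. Krajíček and Pudlák (1998) show that cryptography obstructs efficient interpolation, and we carry their idea over to prices.

Our gadget for copying a decision follows the fan-out constructions of Feder (2001). The remaining tools are stated where they are used. Table 1 summarizes the results in the terminology of Section 3.

**Table 1: Worst-case uplift, for order $k\le\gamma T$**

| Catalog | Linear prices | Order $k$ | Polynomial size |
|---|---|---|---|
| Type I | $0$ | $0$ | $0$ |
| Type II | $\Theta(T)$ | $\Theta(T/k)$ | $0$ |
| Type III | $\Theta(T)$ | $\Theta(T)$ | $\Omega(T)$ for infinitely many $T$, if one-way functions exist |

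## 3 Tariffs for Block Markets

Section 3.1 defines markets, tariffs and uplift. Section 3.2 bounds the uplift of linear prices and gives the observation behind all our lower bounds.

### 3.1 Preliminaries

A *catalog* $\mathcal D$ is a finite set of integer vectors without zero entries. It always contains the *single unit* $(1)$ and the *swap* $(1,-1)$. A *block* is a vector in $\mathbb Z^T$ obtained by writing a member of $\mathcal D$, or its negative, on distinct coordinates. Its *volume* is its $\ell_1$ norm. The catalog has

- *type I* if all its blocks are single units or swaps;
- *type II* if all volumes are at most two, and $\pm(1,1)$ or $\pm(2)$ occurs;
- *type III* if some volume is at least three.

A $\mathcal D$-market has $N$ firms. Firm $i$ has a matrix $V_i$ whose columns are blocks, rational block costs $w_i$, and a fixed position $b_i\in\mathbb Z^T$. It can cover an imbalance in either direction at cost one per unit. Its cost of net supply $q$ is

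$$c_i(q)=\min_{z\text{ binary}}\ \ w_i^\top z+\|b_i+V_iz-q\|_1. \tag{1}$$

Write $b=\sum_i b_i$, and let $V$ and $w$ collect all blocks and costs. The *depth* of the market is

$$R=\max_t\Big(\sum_i|b_{it}|+\sum_j|V_{tj}|\Big).$$

Trades lie in $\mathcal Q=\{-R,\dots,R\}^T$, and a profile of trades is *balanced* if $\sum_iq_i=0$. The efficient cost is

$$\mathrm{opt}=\min_{\text{balanced}}\sum_ic_i(q_i)=\min_{z\text{ binary}}\ \ w^\top z+\|b+Vz\|_1. \tag{2}$$

For the second equality, use the triangle inequality in one direction, and let firm 1 absorb the whole imbalance in the other.

A *tariff* $\pi_i:\mathcal Q\to\mathbb R$ specifies the payment to firm $i$. The *uplift* of $\pi=(\pi_1,\dots,\pi_N)$ is

$$U(\pi)=\mathrm{opt}-\sum_i\min_{q\in\mathcal Q}\big(c_i(q)-\pi_i(q)\big)-\min_{\text{balanced}}\sum_i\pi_i(q_i). \tag{3}$$

At any efficient profile, this is the sum of the firms' lost opportunity costs and the amount by which the operator's bill exceeds its minimum. Thus $U(\pi)\ge0$, with equality exactly at a competitive equilibrium. Let $U_{\rm CH}$ be the least uplift of a uniform linear tariff $\pi_i(q)=\lambda^\top q$.

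**Remark 1.** The operator's term makes the tariffs a certificate of efficiency. Without it, a large penalty for deviations would support any dispatch, efficient or not. The term vanishes for uniform linear prices. It also vanishes when two firms face a common tariff, $\pi_2(-q)=-\pi_1(q)$. A payment that depends on rivals' trades becomes a tariff in our sense once those trades are fixed at the dispatch.

The tariffs $\pi_i=c_i$ have zero uplift, but computing a bill then requires solving an integer program. We consider three ways to ask for simpler tariffs.

- A tariff has *order $k$* if it is a sum of functions that each depend on at most $k$ goods. Polynomials of degree $k$ have order $k$.
- A *price space* is a linear space of real functions on $\mathbb Z^T$, chosen before the market is known. Its dimension is the number of prices in one tariff.
- A tariff has *size* at most $s$ if a Boolean circuit with $s$ gates maps $q\in\mathcal Q$ to the numerator and denominator of the payment. The circuit may depend on the market in any way.

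### 3.2 Linear Prices and Separation

The next proposition is the classical Shapley–Folkman bound, together with total unimodularity, in our setting.

**Proposition 1.** *If all blocks have volume at most $\Delta$, then $U_{\rm CH}\le\Delta T/2$. If the catalog has type I, then $U_{\rm CH}=0$.*

*Proof.* Let LP be the value of (2) when $z$ is relaxed to the unit cube. By linear programming duality,

$$\mathrm{LP}=\max_{\|\lambda\|_\infty\le1}\ \sum_i\min_{z_i}\big(w_i^\top z_i-\lambda^\top(b_i+V_iz_i)\big).$$

For such $\lambda$, the $i$th summand is at most $c_i(q)-\lambda^\top q$ for every $q$. Hence $U_{\rm CH}\le\mathrm{opt}-\mathrm{LP}$.

Some optimal solution of the relaxation has at most $T$ fractional entries. Rounding them randomly preserves the expected block cost and adds at most $\Delta/2$ expected imbalance per entry. This proves the first claim. For type I, the matrix $[V,\ I,\ -I]$ is totally unimodular, so $\mathrm{opt}=\mathrm{LP}$. □

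We identify $y\in\{0,1\}^m$ with the trade $(y,0)\in\mathbb Z^T$. A two-firm market *realizes* a pair of nonempty sets $A_1,A_2\subseteq\{0,1\}^m$ if both cost functions are nonnegative and

$$c_1(y)=0\quad(y\in A_1),\qquad c_2(-y)=0\quad(y\in A_2).$$

A function $h$ *separates* the pair if $\max_{A_1}h<\min_{A_2}h$.

**Lemma 1.** *If a market realizes $(A_1,A_2)$, then $U_{\rm CH}\le\mathrm{opt}$. Moreover, $U(\pi)<\mathrm{opt}$ implies that $\pi_1$ separates $(A_1,A_2)$.*

*Proof.* The zero tariff has uplift $\mathrm{opt}$. For $y\in A_1$ and $y'\in A_2$, evaluate the three minima in (3) at $y$, at $-y'$, and at $(y',-y')$. This gives

$$\mathrm{opt}-U(\pi)\le-\pi_1(y)-\pi_2(-y')+\pi_1(y')+\pi_2(-y')=\pi_1(y')-\pi_1(y).\qquad\square$$

**Example 1.** Two firms each own the blocks $(1,1,0)$, $(1,0,1)$ and $(0,1,1)$ at zero cost. Their positions are $0$ and $-(1,1,1)$. Then $\mathrm{opt}=1$, and the market realizes the even and the odd vertices of the cube. A quadratic function has the same mean on both sets, so quadratic tariffs leave uplift at least one. Paying firm 1 one unit of money for an odd total trade, and firm 2 one unit for an even total trade, leaves zero uplift.

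## 4 Blocks of Two Units

The parity payment in Example 1 extends to every type II market. Section 4.1 constructs the tariffs, and Section 4.2 gives lower bounds.

### 4.1 Parity Tariffs

We use the following theorem of Edmonds and Johnson (1970); see also Schrijver (2003, Chapter 36). Let $M$ be an integer matrix whose columns have $\ell_1$ norm at most two. Consider the integer solutions of $b+Mx=0$, where $b$ is integral and each variable is either binary or nonnegative. For a set $S$ of rows, write $b(S)=\sum_{t\in S}b_t$, and let $\delta(S)$ be the set of columns with odd sum over $S$. The convex hull of the solutions is described by the linear relaxation and the inequalities

$$\varphi_{S,F}(x):=\sum_{j\in\delta(S)\setminus F}x_j+\sum_{j\in F}(1-x_j)\ge1, \tag{4}$$

where $F\subseteq\delta(S)$ consists of binary variables and $b(S)+|F|$ is odd.

**Theorem 1.** *Every market with blocks of volume at most two has zero-uplift tariffs of size polynomial in its encoding length. For every $k\ge1$, it also has tariffs of order $k$ with uplift at most $T/k$.*

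*Proof.* Give each firm two nonnegative balancing variables per good, with columns $\pm e_t$ and cost one. Let $x_i$ collect these and the firm's block decisions, and let $M_i$ be their matrix. Then $c_i(q)$ is the least cost of an integer $x_i$ with $b_i+M_ix_i=q$. The market problem has the form $b+Mx=0$.

Let $\mathrm{LP}_k$ be the value of its linear relaxation with the inequalities (4) for $|S|\le k$. By the Edmonds–Johnson theorem, $\mathrm{LP}_T=\mathrm{opt}$.

Take an optimal solution for $\mathrm{LP}_k$ and add $1/(2k)$ to all balancing variables of firm 1. This preserves the equations, costs $T/k$, and raises each $\varphi_{S,F}$ by $|S|/k$. All inequalities (4) then hold, so

$$\mathrm{LP}_k\ge\mathrm{opt}-T/k.$$

Let $\lambda$ and $\mu_{S,F}\ge0$ be optimal multipliers of the equations and of (4). Let $F_i$ and $\varphi^i_{S,F}$ be the parts of $F$ and $\varphi_{S,F}$ that belong to firm $i$. Duality gives

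$$\mathrm{LP}_k=\sum_{S,F}\mu_{S,F}+\sum_i\min_{x_i}\Big(\mathrm{cost}_i(x_i)-\lambda^\top(b_i+M_ix_i)-\sum_{S,F}\mu_{S,F}\varphi^i_{S,F}(x_i)\Big), \tag{5}$$

where each minimum is subject only to the variable bounds. Define

$$\pi_i(q)=\lambda^\top q+\sum_{S,F}\mu_{S,F}\Big[\big(q(S)+b_i(S)+|F_i|\big)\bmod 2\Big].$$

Suppose an integer $x_i$ produces $q$. Then $\varphi^i_{S,F}(x_i)$ is a nonnegative integer with the same parity as the bracket, so it is at least the bracket. Hence $\min_q(c_i(q)-\pi_i(q))$ is at least the $i$th minimum in (5).

In a balanced profile, the arguments of the brackets sum over the firms to the odd number $b(S)+|F|$. At least one bracket therefore equals one, and the operator's bill is at least $\sum\mu_{S,F}$. It follows that $U(\pi)\le\mathrm{opt}-\mathrm{LP}_k$.

These tariffs have order $k$, and for $k=T$ their uplift is zero. A basic dual solution has polynomially many nonzero multipliers, each of polynomial length. This proves the size bound. □

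### 4.2 Lower Bounds

We use two results of Forster (2002).

**(F1)** If every function $y\mapsto(-1)^{y(S)}$ on $\{0,1\}^m$ is the sign of a member of a linear space, then the space has dimension at least $2^{m/2}$.

**(F2)** Consider a finite family of at least $D$ vectors in $\mathbb R^D$, any $D$ of which are independent. After an invertible linear map and normalization to unit length, the mean of $ff^\top$ over the vectors $f$ of the family is $I/D$.

**Theorem 2.** *Let $\mathcal D$ have type II.*

*(i) For $1\le k\le T/14$, some two-firm $\mathcal D$-market on $T$ goods has uplift at least $T/(28k)$ under all tariffs of order $k$.*

*(ii) For large $T$ and every price space of dimension at most $2^{T/15}$, some two-firm $\mathcal D$-market satisfies $U(\pi)\ge U_{\rm CH}\ge1$ for all tariffs in the space.*

*Proof.* For a nonempty set $S\subseteq\{1,\dots,m\}$ we build a *parity market* with zero block costs. Firm 1 has a new good, called its pool. It owns a swap from the pool to each good in $S$, a single unit of each of the other $m-|S|$ goods, and $m$ blocks that supply two units to the pool. If $(2)$ is not available, each of these last blocks is replaced by a block $(1,1)$ on two new goods, with a swap from each of them to the pool.

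Firm 2 owns the negatives of these blocks, with its own pool and its own new goods. It has position one in its pool. All other positions are zero.

This market has at most $7m$ goods and realizes $A_1=\{y:y(S)\text{ even}\}$ and $A_2=\{y:y(S)\text{ odd}\}$. Over $S$ and the new goods together, every block has even sum and the total position is odd. Hence $\mathrm{opt}\ge1$.

For (i), take $m=|S|=k+1$. Use $\lfloor T/(14k)\rfloor$ disjoint copies and add unused goods, so that $\mathrm{opt}\ge T/(28k)$. Under the uniform distribution on either realized product set, any $k$ coordinates are independent fair bits. A function of order $k$ has the same mean on both sets and cannot separate them. Lemma 1 applies.

For (ii), take $m=\lfloor T/7\rfloor$. Restrict the price space to $\{0,1\}^m$ and add the affine functions. For large $T$ the dimension is below $2^{m/2}$. By (F1), the pair belonging to some nonempty $S$ is not separated. Lemma 1 gives $U(\pi)\ge\mathrm{opt}=U_{\rm CH}$. □

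## 5 Blocks of Three or More Units

Throughout this section, $\mathcal D$ has type III. Section 5.1 converts constraint systems into markets. Section 5.2 treats price spaces, and Section 5.3 treats tariffs of polynomial size.

### 5.1 From Constraint Systems to Markets

A *split system* consists of two lists $\Phi_1,\Phi_2$ of constraints on Boolean variables. The variables $y\in\{0,1\}^m$ are shared, and every other variable is private to one list. Let $A_i$ be the set of $y$ that extend to an assignment satisfying $\Phi_i$. We always require $A_1$ and $A_2$ to be nonempty.

Let $n$ be the number of variables plus constraints, and let $\nu$ be the least number of constraints violated by an assignment. The system is *$\kappa$-sparse* if each constraint involves at most $\kappa$ variables and each variable occurs in at most $\kappa$ constraints.

**Lemma 2.** *There is an integer $C=C(\mathcal D,\kappa)$ with the following property. For every $\kappa$-sparse split system, the pair $(A_1,A_2)$ is realized by a $\mathcal D$-market with zero block costs, at most $Cn$ goods, depth at most $C$, and $\mathrm{opt}\ge\nu/C$.*

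*Proof.* We first allow arbitrary blocks of volume at most $\kappa+1$. Introduce a good for each shared variable $x$, for each constraint $k$, and for each occurrence $(k,x)$ of a variable in a constraint. Firm $i$ has position $-1$ in the good of each constraint of $\Phi_i$. It owns two kinds of blocks.

- For each $k\in\Phi_i$ and each assignment $a$ to its variables that satisfies it, the firm owns $e_k-\sum_{x\in k}a_xe_{(k,x)}$.
- For each variable $x$ that is shared or private to $\Phi_i$, it owns $\sum_{k\in\Phi_i:\,x\in k}e_{(k,x)}$. If $x$ is shared, we add $e_x$ to this block for firm 1 and $-e_x$ for firm 2.

An assignment satisfying $\Phi_i$ selects blocks whose net output, including the position, is $y$ for firm 1 and $-y$ for firm 2. Thus the market realizes $(A_1,A_2)$.

Conversely, take any selection of blocks. Read an assignment from the variable blocks, using firm 1's blocks for the shared variables. Constraint $k$ is satisfied whenever its own good, its occurrence goods and the goods of its shared variables are balanced. Each good is relevant to at most $\kappa$ constraints, so the total imbalance is at least $\nu/\kappa$.

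We now replace each nonzero block $u$ by a gadget of $\mathcal D$-blocks. Fix $v\in\mathcal D$ with $\|v\|_1\ge3$.

A *hub* is a copy of $v$ or $-v$ on new goods, together with $|v_t|$ swaps at its $t$th good. Each swap cancels one unit of the copy. The other end of the swap is a *port*, which is positive if it supplies a unit and negative if it consumes one. The goods of a hub are balanced exactly when all its blocks are accepted or all are rejected.

To *join* a positive and a negative port, attach both to one new good. Balance of that good forces equal decisions at the two hubs. Joining a hub for $v$ to a hub for $-v$ leaves $\|v\|_1-1\ge2$ free ports of each sign. A chain of $\|u\|_1$ such pairs therefore has more than $\|u\|_1$ free ports of each sign.

Attach $|u_t|$ ports with the sign of $u_t$ to each original good $t$. Attach each remaining port to a new good that carries a single-unit block of the opposite sign. The gadget's new goods are all balanced exactly when all its blocks are accepted or all are rejected. Its output is then $u$ or $0$, so the market still realizes $(A_1,A_2)$.

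Suppose a selection has total imbalance $\iota$. At most $\iota$ gadgets have an unbalanced new good. Rejecting all blocks of such a gadget changes the original goods by at most $\kappa+1$ units. We obtain a selection in the first market with imbalance at most $(\kappa+2)\iota$. Hence $\iota\ge\nu/(\kappa(\kappa+2))$.

There are $O(n)$ gadgets of bounded size, and each good meets a bounded number of blocks. □

The systems in Lemmas 3 and 4 below are $\kappa$-sparse for one absolute constant $\kappa$. We fix this constant and the resulting $C$. A $\mathcal D$-market is *plain* if it has two firms, zero block costs and depth at most $C$.

### 5.2 Price Spaces

We need two sets that are far apart but look alike to a given space of functions. Random cosets of a code with a sparse generator matrix have both properties.

We use the following result of Gallager (1963). There is $\alpha>0$ such that, for every large multiple $\ell$ of six, some binary $(\ell/2)\times\ell$ matrix $H$ has three ones per column, six ones per row, and no nonzero null vector over $\mathbb F_2$ of weight less than $\alpha\ell$.

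**Lemma 3.** *There is $\varepsilon>0$ such that the following holds for every large multiple $m$ of twelve. For every linear space $L$ of functions on $\{0,1\}^m$ with $\dim L\le2^{\varepsilon m}$, there is a $6$-sparse split system with $n\le3m$ and $\nu\ge m/50$ whose pair is not separated by any member of $L$.*

*Proof.* Put $\ell=m/2$ and $K=\mathrm{rowspace}(H)\times\mathbb F_2^\ell$. Choose a coordinate permutation $\sigma$ and vectors $a_1,a_2\in\mathbb F_2^m$ independently and uniformly. Set

$$A_i=\sigma K+a_i.$$

The set $A_i$ is described by $\ell/2$ private variables $x^i$ and the $\ell$ equations

$$y_{\sigma(j)}=(H^\top x^i)_j+a_{i,\sigma(j)}\pmod2,\qquad j=1,\dots,\ell.$$

This system is $6$-sparse and has $n=5\ell$. Its value $\nu$ is at least the Hamming distance between $A_1$ and $A_2$.

Call the pair *far* if this distance exceeds $m/50$. We have $|K|\le2^{3m/4}$, and a Hamming ball of radius $m/50$ has at most $2^{0.15m}$ points. The pair is therefore far with probability at least $1-2^{-m/10}$.

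*The cosets approximate averages.* Let $r=\lfloor\alpha\ell/5\rfloor$. Nonzero words of $K^\perp=\ker H\times\{0\}$ have weight between $\alpha\ell$ and $m/2$. In each such word, choose $r$ disjoint pairs consisting of a one and a zero. Exchanging the entries in any subset of these pairs gives $2^r$ words of the same weight, all within distance $2r<\alpha\ell/2$.

These sets are disjoint for different words of $K^\perp$. Thus $K^\perp$ contains at most a $2^{-r}$ fraction of the words of any positive weight, and

$$\Pr[\xi\in\sigma K^\perp]\le2^{-r}\qquad\text{for every }\xi\ne0.$$

Let $g$ be a vector-valued function on the cube, with mean $\bar g$. Its mean over $A_i$ is $\bar g_i=\sum_{\xi\in\sigma K^\perp}\hat g(\xi)(-1)^{\xi\cdot a_i}$. Averaging over $a_i$, then over $\sigma$, and using Parseval's identity gives

$$\mathbb E\,\|\bar g_i-\bar g\|^2\le2^{-r}\,\operatorname{mean}_y\|g(y)\|^2. \tag{6}$$

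*Separation needs high dimension.* Suppose that $L$ separates every far pair. Add the constants to $L$, let $D$ be the resulting dimension, and let $f(y)\in\mathbb R^D$ list the values of a basis at $y$. For every far pair there is a vector $u$ with $u^\top f<0$ on $A_1$ and $u^\top f>0$ on $A_2$.

These are finitely many strict inequalities, so we may perturb the vectors $f(y)$ into general position. Invertible linear maps and positive rescalings preserve the existence of such vectors $u$. By (F2), we may assume

$$\|f(y)\|=1,\qquad\operatorname{mean}_yf(y)f(y)^\top=I/D.$$

Apply (6) to $g=(f,ff^\top)$, using the Frobenius norm on the second component, so that $\|g\|^2=2$. By Markov's inequality, with probability at least one half,

$$\|\bar g_i-\bar g\|\le\eta:=\sqrt{8\cdot2^{-r}}\qquad(i=1,2).$$

Some far pair has this property. Take a unit vector $u$ for that pair. Since $|u^\top f|\le1$, we have $u^\top f\ge(u^\top f)^2$ on $A_2$ and $-u^\top f\ge(u^\top f)^2$ on $A_1$. Taking means yields

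$$u^\top\bar f+\eta\ge1/D-\eta,\qquad-u^\top\bar f+\eta\ge1/D-\eta.$$

Hence $D\ge1/(2\eta)=2^{(r-5)/2}$. For $\varepsilon=\alpha/25$ and large $m$, this contradicts $D\le2^{\varepsilon m}+1$. □

**Theorem 3.** *Let $\mathcal D$ have type III. There is $\gamma>0$ such that, for all large $T$ and every price space of dimension at most $2^{\gamma T}$, some plain $\mathcal D$-market on $T$ goods satisfies*

$$U(\pi)\ge U_{\rm CH}\ge\gamma T \tag{7}$$

*for all tariffs in the space. The same holds for the class of tariffs of order at most $\gamma T$.*

*Proof.* Let $m$ be the largest multiple of twelve with $3Cm\le T$. Let $L$ be spanned by the affine functions and the restrictions of the permitted tariffs to $\{0,1\}^m$. Functions of order $k$ on this cube span a space of dimension $\sum_{j\le k}\binom mj$. In both cases, therefore, $\dim L\le2^{\varepsilon m}$ when $\gamma$ is small and $T$ is large.

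Apply Lemmas 3 and 2, and add unused goods until there are $T$. Then $\mathrm{opt}\ge m/(50C)\ge\gamma T$, after reducing $\gamma$ if necessary. Neither a permitted tariff nor a linear one separates the realized pair. Lemma 1 gives $U(\pi)\ge\mathrm{opt}=U_{\rm CH}$. □

**Remark 2.** Proposition 1 shows that the order of $\gamma T$ in (7) is optimal. In the worst case, $2^{\gamma T}$ prices per firm achieve no more, up to a constant factor, than $T$ uniform prices.

### 5.3 Tariffs of Polynomial Size

Theorem 3 leaves room for tariffs whose functional form adapts to the market. For type II this freedom matters, as Theorems 1 and 2(ii) show. For type III, its value is decided by the following statement. A nondeterministic circuit accepts an input if some setting of its witness bits makes it output one, and we count inputs as gates.

**(S)** There is a polynomial $\psi$ with the following property. Whenever two nondeterministic circuits with at most $s$ gates accept disjoint sets $B_1$ and $B_2$, some ordinary circuit with at most $\psi(s)$ gates accepts all of $B_1$ and none of $B_2$.

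This says that Craig interpolants have polynomial size, or that disjoint NP/poly sets can be separated in P/poly.

To obtain uplift proportional to $T$, we use probabilistically checkable proofs of proximity (Ben-Sasson et al., 2006; Dinur and Reingold, 2006). There are constants $\kappa_0$ and $\rho>0$ such that any circuit can be converted, in polynomial time, into a list of constraints on its inputs and on auxiliary Boolean variables, with three properties.

- Each constraint involves at most $\kappa_0$ variables.
- Every accepted input extends to an assignment satisfying all constraints.
- If an input differs from every accepted input in at least a $1/16$ fraction of positions, every extension violates at least a $\rho$ fraction of the constraints.

**Lemma 4.** *There are absolute constants $\kappa$ and $\beta>0$ with the following property. Let nondeterministic circuits with at most $s$ gates accept disjoint nonempty sets $B_1,B_2$. Then there is a $\kappa$-sparse split system with $n\le\mathrm{poly}(s)$ and $\nu\ge\beta n$, and a single circuit of size $\mathrm{poly}(s)$ that maps $B_1$ into $A_1$ and $B_2$ into $A_2$.*

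*Proof.* By the Gilbert–Varshamov bound, the inputs have an injective linear encoding $E$ of length $\ell$ and minimum distance at least $\ell/4$, where $s\le\ell=O(s)$.

For $i=1,2$, form a circuit that accepts $(y,\omega)$ exactly when $y=E(x)$ and $\omega$ is a witness for $x\in B_i$. It has polynomial size because $E$ has a linear left inverse. Convert it into constraints as above, with only $y$ shared between the two lists. Repeat each list so that both have the same length $J\le\mathrm{poly}(s)$.

Every $y$ is at distance at least $\ell/8$ from one of $E(B_1)$ and $E(B_2)$. Since $(y,\omega)$ has at most $2\ell$ bits, every assignment violates at least $\rho J$ constraints.

It remains to bound the number of occurrences, which we do as in Papadimitriou and Yannakakis (1991). Replace each variable by one copy per occurrence. Add equality constraints between its copies along a bounded-degree graph in which every set of at most half the vertices has at least as many outgoing edges as vertices. Such graphs exist for every number of vertices.

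Resetting all copies to their majority value repairs at least as many equalities as it breaks original constraints. Hence $\nu\ge\rho J$, while $n=O(J)$.

The shared variables are the copies of the bits of $y$. Put their equalities in $\Phi_1$, and put the other equalities in the list that owns the variable. The required circuit computes $E(x)$ and copies its bits. □

**Theorem 4.** *Let $\mathcal D$ have type III. There is $\gamma>0$ such that the following are equivalent.*

*(a) Statement (S) holds.*

*(b) For every fixed $N$, all $\mathcal D$-markets with $N$ firms have zero-uplift tariffs of size polynomial in their encoding length.*

*(c) There is a polynomial $\psi$ such that every plain $\mathcal D$-market with $U_{\rm CH}\ge\gamma T$ has tariffs of size at most $\psi(T)$ with $U(\pi)<U_{\rm CH}$.*

*Proof.* (a) ⇒ (b). Change the unit of money so that all costs are integers. We construct integer tariffs $\pi_i\le c_i$ one at a time. Before step $i$, every balanced profile will satisfy

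$$\sum_{j<i}\pi_j(q_j)+\sum_{j\ge i}c_j(q_j)\ge\mathrm{opt}. \tag{8}$$

This holds for $i=1$. Choose an integer $\Theta$ of polynomial length with $|c_i|<\Theta$ on $\mathcal Q$. Among pairs $(q,\theta)$ with $q\in\mathcal Q$ and integer $|\theta|\le\Theta$, let $B_1$ consist of those with $c_i(q)\le\theta$. Let $B_2$ consist of those for which some balanced profile with $q_i=q$ has

$$\sum_{j<i}\pi_j(q_j)+\theta+\sum_{j>i}c_j(q_j)<\mathrm{opt}.$$

Both sets have nondeterministic circuits of polynomial size. The witnesses are block decisions and trades, and the number $\mathrm{opt}$ is built into the circuit. The sets are disjoint by (8).

Let $\chi$ be the circuit supplied by (S). Then $\chi(q,\Theta)=1$, and we may set $\chi(q,-\Theta)=0$. Binary search finds an integer $\theta$ with

$$\chi(q,\theta-1)=0,\qquad\chi(q,\theta)=1.$$

This does not require $\chi$ to be monotone. Define $\pi_i(q)=\theta$.

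The first equation gives $(q,\theta-1)\notin B_1$, so $\pi_i(q)\le c_i(q)$. The second gives $(q,\theta)\notin B_2$, which is (8) for $i+1$.

Each step increases the size polynomially, and $N$ is fixed. At the end, every $\pi_i$ is at most $c_i$ and the operator's bill is at least $\mathrm{opt}$ in every balanced profile. By (3), the uplift is zero.

(b) ⇒ (c). A plain market has encoding length polynomial in $T$.

(c) ⇒ (a). Put $\gamma=\beta/C^2$. Consider disjoint sets $B_1,B_2$ as in (S), which we may assume nonempty. Lemmas 4 and 2 give a plain market that realizes $(A_1,A_2)$, with $T\le\mathrm{poly}(s)$ and $\mathrm{opt}\ge\gamma T$.

Suppose first that a linear function separates $(A_1,A_2)$. Then one with coefficients of polynomial length does so, because separation can be written as a linear system with coefficients in $\{0,\pm1\}$.

Otherwise Lemma 1 gives $U_{\rm CH}=\mathrm{opt}\ge\gamma T$. By (c), there are tariffs of polynomial size with $U(\pi)<\mathrm{opt}$. By Lemma 1 again, $\pi_1$ separates the pair.

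In either case we have a separating function of polynomial size. Compose it with the circuit of Lemma 4, and test whether the value is at most the function's maximum on $A_1$. This accepts $B_1$ and rejects $B_2$. □

Throughout the paper, one-way functions are understood to be secure against polynomial-size circuits.

**Corollary 1.** *Let $\mathcal D$ have type III, and suppose that one-way functions exist. For every polynomial $\psi$, there are plain $\mathcal D$-markets with arbitrarily large $T$ in which (7) holds for all tariffs of size at most $\psi(T)$.*

*Proof.* By Håstad et al. (1999), there is a pseudorandom generator $G:\{0,1\}^k\to\{0,1\}^{3k}$. We use the commitment construction of Naor (1991). At most $2^{2k}$ strings have the form $G(x)\oplus G(x')$, so we can choose a string $a$ not of this form. The range of $G$ and its translate by $a$ are disjoint, and both have small nondeterministic circuits.

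Suppose a polynomial-size circuit accepts the first set and rejects the second. Then either this circuit or its translate by $a$ distinguishes the output of $G$ from a uniform string with advantage at least $1/2$. Hence (S) fails, and so does Theorem 4(c).

There are finitely many plain markets for each $T$, and each has zero-uplift tariffs of finite size. Exceptions with bounded $T$ could therefore be absorbed into $\psi$. □

## 6 Application I: Unit Commitment

Consider the unit commitment model of Guo et al. (2021), with hour-dependent capacities and all generators initially off. We need only the following *window instances*.

Two companies serve an integer load $d$ over $T$ hours. Each has one flexible peaker with marginal cost two, no start-up cost, and enough capacity to serve the load. Every other generator has a start-up cost, zero marginal cost and zero minimum output. Its capacity is one or two during an interval of hours, and zero outside it.

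Tariffs depend on a company's total hourly output. Uplift is defined by (3), with integer outputs $0\le p_i\le d$ and balance condition $p_1+p_2=d$.

**Theorem 5.** *There is an absolute constant $\gamma>0$ with the following properties.*

*(i) For all large $T$ and every price space of dimension at most $2^{\gamma T}$, some window instance satisfies (7) for all tariffs in the space. The same holds for polynomials of degree at most $\gamma T$.*

*(ii) If (S) fails, then for every polynomial $\psi$ some window instance satisfies (7) for all tariffs of size at most $\psi(T)$.*

*In both parts, loads and start-up costs are integers of magnitude $O(T)$.*

*Proof.* Use the catalog $\{(1),(1,-1),(2,-2)\}$. Start with a plain market on $T_0$ goods that realizes $(A_1,A_2)$ and has optimum $\mathrm{opt}_0$.

We first normalize it. If the first nonzero entry of a block $v$ is negative, replace the block by $-v$ and add $v$ to its owner's position. The cost functions do not change, and positions remain in $[-C,C]$.

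For each firm, insert $(2C+1)T_0$ new goods before the old ones. The firm has position $-1$ in each of its new goods, and one block supplying that good. For each old good $t$, let $C-b_{it}$ of these blocks be swaps that consume a unit of $t$, and raise the position in $t$ to $C$. The remaining new blocks are single units.

Accepting all new blocks restores the old market, and accepting a new block never increases the total imbalance. So the optimum is unchanged, and the trades given by $A_1$ and $A_2$ still have zero cost. The positions now depend only on $T_0$, and there are $T=(4C+3)T_0$ goods.

Let $P$ be the matrix that forms partial sums. For every block $v$, the vector $Pv$ equals one or two on an interval and zero elsewhere. Create a generator with capacity profile $Pv$ and start-up cost $\mathbf 1^\top Pv$. Set

$$d_i=-Pb_i,\qquad d=d_1+d_2,\qquad p(y)=d_1+Py,$$

where $y$ is placed on its original goods. In the new hours, $d_i\ge0$ and $Py=0$. In the old hours, $d_i\ge T_0$. Thus $0\le p(y)\le d$ for all $y\in\{0,1\}^m$.

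Company $i$ covers any shortfall with its peaker, so its cost is

$$\min_z\ \mathbf 1^\top PV_iz+2\cdot\mathbf 1^\top(p-PV_iz)^+=\mathbf 1^\top p+\tilde c_i(p),\qquad\tilde c_i(p)=\min_z\|PV_iz-p\|_1.$$

Subtracting $\mathbf 1^\top p$ from all costs and tariffs leaves the uplift unchanged. The reduced costs are nonnegative. They satisfy $\tilde c_1(p(y))=0$ on $A_1$ and $\tilde c_2(d-p(y))=0$ on $A_2$. Since $\|x\|_1\le2\|Px\|_1$, their optimum satisfies

$$\widetilde{\mathrm{opt}}\ge\min_z\|P(b+Vz)\|_1\ge\mathrm{opt}_0/2.$$

The proof of Lemma 1 now gives $U_{\rm CH}\le\widetilde{\mathrm{opt}}$. It also shows that $U(\pi)<\widetilde{\mathrm{opt}}$ makes

$$h(y)=\pi_1(p(y))-\mathbf 1^\top p(y)$$

separate $(A_1,A_2)$.

The affine map $p(y)$ depends only on $T_0$ and $m$. For (i), we can therefore let $L$ be spanned by the affine functions and the functions $\pi_1\circ p$ before choosing the market. Affine substitution does not increase degree, so the proof of Theorem 3 applies to this $L$. Other horizons are obtained by prepending hours with zero load.

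For (ii), $h$ is affine when $\pi_1$ is linear, and it has polynomial size when $\pi_1$ does. If (ii) failed, the proof of Theorem 4, (c) ⇒ (a), would establish (S). □

**Remark 3.** When cross terms are divided evenly, the copositive payment of Guo et al. (2021) to a company is quadratic in its total hourly output. By Theorem 5(i), there are instances in which no such payments are both rational for the companies and a certificate of efficiency. This holds however the dual prices are chosen and whatever constant availability payments are added.

## 7 Application II: Indivisible Goods

Gul and Stacchetti (1999) show that gross substitutes form a maximal domain for linear prices. We obtain a counterpart for price spaces of exponential dimension.

A valuation $u:\{0,1\}^r\to\mathbb R$ satisfies gross substitutes exactly when every edge of its demand complex is parallel to a unit vector or to a difference of two unit vectors (Fujishige and Yang, 2003; Baldwin and Klemperer, 2019). If it does not, there is a price vector $\lambda$ at which exactly two bundles are demanded, and their difference $v$ has neither form.

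Let a *division* of a firm consume a bundle $x$ of $r$ specified goods, with value $u(x)-\lambda^\top x$. We allow firms to own divisions in addition to single units and swaps, with balancing as in (1).

**Corollary 2.** *Suppose that $u$ violates gross substitutes, and choose $\lambda$ and $v$ as above. There is $\gamma>0$ such that, for large $T$ and every price space of dimension at most $2^{\gamma T}$, some two-firm market of this kind satisfies $U(\pi)\ge U_{\rm CH}>0$ for all tariffs in the space. If $\|v\|_1\ge3$, one can require $U_{\rm CH}\ge\gamma T$.*

*Proof.* Measure a division's cost as the shortfall from its maximum value. This cost is zero at the two demanded bundles and at least some $\tau>0$ elsewhere.

Add the nonzero entries of $v$, as one vector, to the single unit and the swap. The resulting catalog has type II or III. In the markets of Theorem 2(ii) or Theorem 3, replace each block of shape $v$ by a division. Use new goods for the coordinates outside the support of $v$. Adjust the position so that the two demanded bundles correspond to rejecting and accepting the block.

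The market realizes the same pair, and the number of goods grows by a constant factor. Moving a division from any other bundle to a demanded one saves at least $\tau$ and adds at most $r$ units of imbalance. The new optimum is therefore at least $\min\{1,\tau/r\}$ times the old one. Lemma 1 completes the proof as before. □

## 8 Conclusion

A compact exact dual does not imply compact supporting prices. For portfolios of block orders, the worst-case value of nonlinear tariffs is determined by the catalog. They are unnecessary for single units and swaps, and they remove all uplift for blocks of two units. From three units on, no subexponential price space improves on CHP in the hardest markets. If one-way functions exist, neither do tariffs of polynomial size.

Our hard instances are constructed, and they rely on firms with large portfolios. They do not exclude useful nonlinear prices on typical power-system data, and it would be valuable to identify properties of such data that guarantee them. We also leave open whether statement (S) gives polynomial-size tariffs when the number of firms grows with the market.
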